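# Stationary Policies under Subprocess Constraints: As Hard as They Are Suboptimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A subprocess-constrained MDP (S-CMDP) bounds the expected onward cost after every reachable history. Gan and Mandal showed that stationary policies fail in two ways in this model: they can be suboptimal, and the best of them is NP-hard to approximate within some small constants. We ask whether the two failures are related, and how much constraint violation it takes to remove them.

We prove that they have the same size. Fix any discount factor $\gamma$ and any permitted violation $\delta$, and consider the worst-case loss of stationary policies against history-dependent ones. Estimating the best stationary value is NP-hard for every additive error below this loss, and takes polynomial time for every error above it.

We then determine the loss for nonnegative costs and a unit budget. With $H=1/(1-\gamma)$, it behaves like $(H/\delta)\exp(-4\delta^2/H)$. For every fixed $\epsilon>0$, this gives a sharp threshold at $\delta=(1+o(1))\sqrt{H\ln H/8}$. Above it, rounding one linear program yields a stationary policy within $\epsilon$ of the history-dependent optimum. Below it, coming within $\epsilon$ of even the best stationary policy is NP-hard.

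## 1 Introduction

Markov decision processes (MDPs) owe much of their usefulness to stationary policies. Such a policy is a table of action distributions, one per state. It can be inspected before deployment, and it can be resumed after an interruption without any record of the past. In discounted MDPs and classical constrained MDPs (CMDPs), the table loses nothing and can be found by linear programming (Altman, 1999).

This changes when the cost bound must hold after every reachable history, as in the S-CMDPs of Gan and Mandal (2026). They identify two obstacles to using stationary policies. A small example shows that these policies can be *suboptimal*. A separate reduction shows that optimizing over them is *intractable*, even with a small reward error $\epsilon$ and a small constraint violation $\delta$. They overcome both obstacles by allowing history dependence.

A designer who needs a stationary policy is left with two questions. For which $\epsilon$ and $\delta$ does the intractability persist? And how far must the budget be enlarged before a stationary policy does as well as a history-dependent one?

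### 1.1 Our Work and Contributions

We show that these questions have the same answer, and we compute it for the basic case of a uniform budget.

- We prove that **the threshold of inapproximability equals the worst-case suboptimality**, for every $\gamma$ and $\delta$ (Theorem 2). Any instance on which stationary policies lose more than $\epsilon$ can be turned into an NP-hardness proof for error $\epsilon$. For example, a three-state instance gives hardness whenever $\epsilon+\delta<2\gamma/(1-\gamma)$. The earlier reduction requires $\epsilon<\gamma^3/16$ and $\delta<\gamma/8$.

- We give a **rounding algorithm** that applies to every S-CMDP and runs in polynomial time even when $\gamma$ is part of the input (Theorem 6). For nonnegative costs and a unit budget, its loss against the history-dependent optimum is at most $(H/\delta)e^{-4\delta^2/H}$ times a polynomial in $\delta/\sqrt H$.

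- We construct a **matching instance**, including the constant $4$ in the exponent (Theorem 11). Together these results give a **sharp threshold** at $\delta\sim\sqrt{H\ln H/8}$, where suboptimality and intractability both disappear (Corollary 12).

### 1.2 Related Work

The closest work is that of Gan and Mandal (2026), whose model and approximation criterion we use. Constraints on onward values were studied earlier as participation constraints. Zhang, Cheng, and Conitzer (2022) show that history-independent policies can be far from optimal in that setting, and they give an exact polynomial-time algorithm for finite horizons. Gan and Majumdar (2025) prove hardness for stationary correlated equilibria, again for some constants $\epsilon$ and $\delta$. None of these works determines where the hardness ends or bounds the loss of stationary policies under an enlarged budget.

Stationary policies cause difficulties in neighboring models too. Lee, Sedwards, and Czarnecki (2022) show that policy iteration can oscillate when a risk bound is imposed at every state. Lusena, Goldsmith, and Mundhenk (2001) prove inapproximability for stationary policies under partial observation.

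Converting gap instances into hardness results is a central idea of Raghavendra (2008), whose reduction starts from Unique Games. In our setting, history-dependent policies play the role of the convex relaxation, and ordinary Label Cover suffices. Our gadget borrows from the partition systems of Feige (1998).

Our linear program adds a second flow to the usual occupancy variables, in the manner of Gavish and Graves (1978). Its analysis adapts Herbst's argument from concentration of measure (see Ledoux, 2001). The square root arises from the difference between directed and diffusive motion on a path, which also underlies lifted Markov chains (Chen, Lovász, and Pak, 1999; Diaconis, Holmes, and Neal, 2000).

## 2 The Model and the Stationarity Gap

An S-CMDP is a tuple $M=(S,A,p_0,p,r,c,\theta,\gamma)$ with rational data. Here $S$ and $A$ are finite sets of states and actions, $p_0$ is the initial distribution, and $p$ is the transition kernel. Rewards $r(s,a)$ and costs $c(s,a)$ lie in $[-1,1]$. Each state has a threshold $\theta(s)$, and $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $t_+=\max\{t,0\}$.

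A policy $\pi$ maps each history $h=(s_0,a_0,\dots,s_t)$ to an action distribution. It is *stationary* if this distribution depends only on $s_t$. Its onward cost is
$$V_c^\pi(h)=\mathbb E_\pi\Big[\sum_{t'\ge t}\gamma^{t'-t}c(s_{t'},a_{t'})\,\Big|\,h\Big],$$
and $V_r^\pi$ is defined in the same way from $r$. Its reward is $J(\pi)=\sum_sp_0(s)V_r^\pi(s)$.

For $\delta\ge0$, the policy is *$\delta$-feasible* if $V_c^\pi(h)\le\theta(s_t)+\delta$ at every history of positive probability. *Feasible* means $0$-feasible, and we consider only instances that have a feasible policy. Let $\mathrm{OPT}(M)$ be the supremum of $J$ over feasible policies. Let $\mathrm{STAT}_\delta(M)$ be its supremum over $\delta$-feasible stationary policies.

We study two classes. The class $\mathcal A$ contains all instances. The class $\mathcal U$ contains the *unit-budget* instances, in which $c\ge0$ and $\theta\equiv1$. In $\mathcal U$, a violation of $\delta$ means multiplying the budget by $1+\delta$.

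**Definition (Stationarity gap).** For $\mathcal C\in\{\mathcal A,\mathcal U\}$, let
$$\mathrm{Gap}_{\mathcal C}(\gamma,\delta)=\sup\{\mathrm{OPT}(M)-\mathrm{STAT}_\delta(M):\ M\in\mathcal C\text{ has discount factor }\gamma\}.$$

The gap involves no computation. We compare it with two computational problems, in which only stationary policies appear.

- $\mathrm{Search}(\epsilon,\delta)$: find a $\delta$-feasible stationary policy $\pi$ with $J(\pi)\ge\mathrm{STAT}_0-\epsilon$.
- $\mathrm{Estimate}(\epsilon,\delta)$: find a number $v$ with $\mathrm{STAT}_0\le v\le\mathrm{STAT}_\delta+\epsilon$.

The first is the problem that Gan and Mandal prove hard. A solution $\pi$ to it also solves the second, with $v=J(\pi)+\epsilon$.

**Initial States.** We require that no transition enter the support of $p_0$, as in the example of Gan and Mandal. Any instance can be put in this form, with a single initial state, by prepending a state with zero reward, zero cost, and threshold $(\max_s\theta(s))_+$. The new constraint follows from the old ones, and both $\mathrm{OPT}$ and $\mathrm{STAT}_\delta$ are multiplied by $\gamma$.

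If a single initial state is required, the hardness in Theorem 2 therefore holds for $\epsilon<\gamma\cdot\mathrm{Gap}$. Theorems 6 and 11 and Corollary 12 hold under either convention.

**Safe Actions.** We use a routine preprocessing step. All omitted proofs are in Appendix A.

**Lemma 1.** *One can compute in polynomial time a set of viable states, and a nonempty set of admissible actions at each, with the following properties.*

1. *Admissible actions lead only to viable states.*
2. *Feasible policies use only viable states and admissible actions.*
3. *The minimum onward cost $m(s)$ using admissible actions satisfies $m(s)\le\theta(s)$ at every viable state.*

At each viable state we fix an admissible action attaining the minimum in the Bellman equation for $m$, and call it *safe*. Always playing the safe action is feasible. The *headroom* of $M$ is the maximum of $\theta(s)-m(s)$ over viable states. It is at most $1$ in $\mathcal U$.

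## 3 Why Are Stationary Policies Hard?

Our first result says that suboptimality accounts for all of the hardness.

**Theorem 2.** *Fix $\mathcal C\in\{\mathcal A,\mathcal U\}$ and rationals $\gamma\in(0,1)$, $\epsilon>0$, and $\delta\ge0$. On instances of $\mathcal C$ with discount factor $\gamma$:*

1. *If $\epsilon<\mathrm{Gap}_{\mathcal C}(\gamma,\delta)$, then $\mathrm{Estimate}(\epsilon,\delta)$ and $\mathrm{Search}(\epsilon,\delta)$ are NP-hard.*
2. *If $\epsilon>\mathrm{Gap}_{\mathcal C}(\gamma,\delta)$, then $\mathrm{Estimate}(\epsilon,\delta)$ is solvable in polynomial time.*
3. *If $\epsilon>\mathrm{Gap}_{\mathcal C}(\gamma,\delta')$ for some $\delta'\in[0,\delta)$, then $\mathrm{Search}(\epsilon,\delta)$ is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$.*

The main content is part 1. A stationary policy could imitate a history-dependent one if it could write a message into the next state. We give it a channel for doing so, which works only if a given formula is satisfiable.

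### 3.1 A Channel That Depends on Satisfiability

The sender sees a random *question*, chooses a *key* and a *message*, and produces a random *signal*. The receiver sees only the signal.

**Lemma 3.** *Fix a finite message set $\mathcal W$ and $\xi\in(0,1)$. From a 3CNF formula one can construct in polynomial time:*

- *a set of questions with a full-support distribution $\lambda$, and a set of keys;*
- *a set $\Omega$ of signals with a distribution $\nu$;*
- *a distribution $\mathrm{Ch}(q,k,w)$ on $\Omega$ for every question $q$, key $k$, and message $w$.*

*If the formula is satisfiable, there are maps $\mathrm{key}$ and $\mathrm{dec}:\Omega\to\mathcal W$ such that $\mathrm{dec}(\omega)=w$ for all $q$, $w$, and $\omega$ in the support of $\mathrm{Ch}(q,\mathrm{key}(q),w)$. If it is unsatisfiable, then every $f:\Omega\to[-1,1]$ satisfies*
$$\mathbb E_{q\sim\lambda}\ \max_{k,w}\ \big|\mathbb E_{\mathrm{Ch}(q,k,w)}f-\mathbb E_\nu f\big|\le\xi.\tag{1}$$

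In the second case, whatever function the receiver uses, the sender can barely affect its expectation.

### 3.2 Lifting an Instance

Given $M$ and a channel, define the *lift* $\widehat M$ as follows. Its states are triples $(s,\omega,q)$, its actions are triples $(a,k,w)$, and its initial distribution is $p_0\times\nu\times\lambda$. Rewards, costs, thresholds, and the discount factor are inherited from $M$. The next state has independent components
$$s'\sim p(\cdot\mid s,a),\qquad \omega'\sim\mathrm{Ch}(q,k,w),\qquad q'\sim\lambda.$$
Both $\mathcal A$ and $\mathcal U$ are closed under lifting.

**Lemma 4.** *Fix $M$ and $\eta\in(0,1)$. There are $\mathcal W$ and $\xi$ for which the lift has the following properties.*

- ***Completeness:*** *if the formula is satisfiable, then $\mathrm{STAT}_0(\widehat M)\ge\mathrm{OPT}(M)-\eta$.*
- ***Soundness:*** *otherwise, $\mathrm{STAT}_\delta(\widehat M)\le\mathrm{STAT}_{\delta+\eta}(M)+\eta$ for every $\delta\ge0$.*

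Hardness proofs now reduce to finding examples. Consider the following variant of the example of Gan and Mandal. The process starts at $s_1$ with a small probability $t>0$, and otherwise at $s_2$. Both states have zero reward and cost and lead to an absorbing state $s_3$. The two actions at $s_3$ have $r=c=1$ and $r=c=-1$. Set $\theta(s_1)=-\gamma H$ and $\theta(s_2)=\theta(s_3)=H$.

A policy that remembers its starting state feasibly earns $(1-2t)\gamma H$. A $\delta$-feasible stationary policy earns $V_c^\pi(s_1)\le\delta-\gamma H$. Letting $t\to0$ gives the following.

**Corollary 5.** *On $\mathcal A$, $\mathrm{Search}(\epsilon,\delta)$ is NP-hard whenever $\epsilon+\delta<2\gamma/(1-\gamma)$.*

For comparison, the problem is trivial once $\epsilon$ or $\delta$ reaches $2/(1-\gamma)$.

## 4 Recovering Stationarity: Rounding a Budget Flow

The preceding example has headroom $2H$. Stationary policies do much better when the permitted violation is large relative to the headroom.

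**Theorem 6.** *There is a polynomial-time algorithm that, given $M$, an upper bound $D>0$ on its headroom, and $\delta>0$, returns a $\delta$-feasible stationary policy $\pi$ with*
$$\mathrm{OPT}(M)-J(\pi)\le C_0\,\frac HK\Big(1+\frac K{\sqrt H}\Big)^6\exp\Big(-\frac{4K^2}H\Big),\qquad K=\frac\delta D.$$
*Here $C_0$ is an absolute constant, and $\gamma$ is part of the input.*

### 4.1 The Linear Program

Restrict $M$ to viable states and admissible actions, and define the *excess cost*
$$\tilde c(s,a)=\frac1D\Big(c(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\,m(s')-m(s)\Big).$$
It is nonnegative and vanishes on safe actions. By telescoping, the onward excess cost at a history $h$ ending in $s$ is $(V_c^\pi(h)-m(s))/D$. Under a feasible policy, this lies in $[0,1]$. We think of it as a budget that the process carries with it.

The program has occupancy variables $\mu(s,a)\ge0$ and budget variables $z(s,s')$. Write
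$$\mu(s)=\sum_a\mu(s,a),\qquad C(s)=\sum_a\mu(s,a)\tilde c(s,a),\qquad x(s,s')=\gamma\sum_a\mu(s,a)p(s'\mid s,a).$$
We maximize $\sum_{s,a}\mu(s,a)r(s,a)$ subject to the following constraints, for all $s$ and $s'$:
$$\mu(s)=p_0(s)+\sum_{s'}x(s',s),\tag{2}$$
$$C(s)+\sum_{s'}z(s,s')\le p_0(s)+\sum_{s'}z(s',s),\tag{3}$$
$$0\le z(s,s')\le x(s,s').\tag{4}$$
Eq. (2) is the usual occupancy constraint. Eq. (3) says that budget spent at a state must have been brought there. Eq. (4) limits how much a transition can carry.

**Lemma 7.** *The value of the program is at least $\mathrm{OPT}(M)$.*

### 4.2 Rounding

The algorithm has three steps.

> **Algorithm 1.**
> 1. Solve the program. Set $\bar\pi(a\mid s)=\mu(s,a)/\mu(s)$, using the safe action where $\mu(s)=0$.
> 2. Compute the onward excess cost $V(s)$ of $\bar\pi$ at every state.
> 3. Return the policy $\pi$ that follows $\bar\pi$ where $V(s)\le K$ and plays the safe action elsewhere.

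For a level $L>0$, let $T_L$ be the first time at which $V(s_t)>L$ under $\bar\pi$. Put $P(L)=\mathbb E_{\bar\pi}[\gamma^{T_L}]$, with $\gamma^\infty=0$.

**Lemma 8.** *The policy $\pi$ is $\delta$-feasible, and $\mathrm{OPT}(M)-J(\pi)\le2H\,P(K)$.*

Markov's inequality gives $P(K)\le1/K$. To obtain constant loss from this bound, we would need $K$ of order $H$. The budget flow yields a much stronger estimate.

**Lemma 9.** *With $\kappa=K/\sqrt H$, we have $P(K)=O\big((1+\kappa)^6e^{-4\kappa^2}/K\big)$.*

For intuition, suppose that $V(s_t)$ moves by steps $\pm h$. Let $f$ be the upward flow across level $v$, and let $k(v)$ be $1/H$ times the occupancy above $v$. The Bellman equation says that the cost spent above $v$ is about $fh+vk$. The budget flow bounds this cost by $f$. Hence
$$-k'(v)\approx\frac{2f}{hH}\gtrsim\frac{2v\,k}{h(1-h)H}\ge\frac{8v}H\,k,$$
which suggests decay like $e^{-4v^2/H}$. The proof handles arbitrary jumps by working with exponential moments.

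Theorem 6 follows from Lemmas 8 and 9.

## 5 A Matching Lower Bound

The calculation above is tight at $h=1/2$, which suggests an instance on a path. A history-dependent policy can walk up the path once and then walk back down. A stationary policy cannot tell the two directions apart, so it pays for the same steps many times.

**The Ladder.** Let $K$ be an integer with $\sqrt H\le K\le H/200$. Set
$$N=\Big\lceil 2K+\frac{2H}K+\frac{120K^2}H\Big\rceil,\qquad \rho=\frac1{5K},\qquad R=\gamma\rho H,$$
$$c_i=\frac{2i}H\quad(1\le i<N),\qquad P^*=\prod_{i=1}^{N-1}\frac\gamma{1+c_i},\qquad \tau=\frac{RP^*}2.$$
The states are rungs $1,\dots,N$, an exit $0$, and a goal. The exit and the goal are absorbing and cost nothing, with rewards $0$ and $1$ per step, respectively. The process starts on rung $1$, and all thresholds are $1$. There are two actions.

- *Down* moves from $i$ to $i-1$, with zero reward and cost.
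- *Up* at $i<N$ moves to $i+1$, with cost $c_i$ and reward $-\tau c_i$. At rung $N$, it has cost $c_N=1$ and reward $0$. It then moves to the goal with probability $\rho$ and otherwise stays at $N$.

Rung $1$ can be re-entered; we prepend an initial state when proving Theorem 11.

**Lemma 10.** *In the ladder, some feasible policy has reward at least*
$$\frac H{11K}\exp\Big(-\frac{4K^2}H-21-\frac{840K^3}{H^2}\Big),$$
*and every $(K-1)$-feasible stationary policy has reward at most $0$.*

Rescaling time extends the construction to smaller violations.

**Theorem 11.** *There are absolute constants $C_1,C_2>0$ such that, for $H\ge40000$ and $1\le\delta\le H/400$,*
$$\mathrm{Gap}_{\mathcal U}(\gamma,\delta)\ge C_1\,\frac H\delta\exp\Big(-\frac{4\delta^2}H-C_2\frac{\delta^3}{H^2}\Big).$$

Together with Theorem 6, this shows that the gap is $\Theta(H/\delta)$ for $1\le\delta=O(\sqrt H)$. For $\sqrt H\ll\delta\ll H$, it equals $(H/\delta)\exp(-(4+o(1))\delta^2/H)$. Theorem 2 turns the lower bound into hardness.

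**Corollary 12 (Sharp threshold).** *Fix a rational $\epsilon>0$ and $\eta\in(0,1)$, and let $\delta^*=\sqrt{H\ln H/8}$. For every rational $\gamma$ sufficiently close to $1$ and every rational $\delta\ge0$, the following hold on unit-budget instances.*

1. *If $\delta\ge(1+\eta)\delta^*$, Algorithm 1 returns a $\delta$-feasible stationary policy with reward at least $\mathrm{OPT}-\epsilon$.*
2. *If $\delta\le(1-\eta)\delta^*$, such a policy need not exist, and $\mathrm{Search}(\epsilon,\delta)$ is NP-hard.*

## 6 Conclusion

The two obstacles to stationary policies in S-CMDPs have the same quantitative boundary. For a uniform budget and a fixed reward error, both disappear when the budget is multiplied by $(1+o(1))\sqrt{H\ln H/8}$.

Two questions remain. At a fixed $\gamma$, we estimate the stationary value in polynomial time for every error above the gap, but we construct a policy only within the bound of Theorem 6. It would be interesting to construct one all the way down to the gap. It is also natural to ask how the threshold falls when a policy may keep a few bits of memory.

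## A Omitted Proofs

### A.1 Proofs in Section 2

**Proof of Lemma 1.** Repeat the following two steps until nothing changes.

1. Delete every action that can lead to a deleted state, and every state with no remaining action, for as long as possible.
2. Compute the minimum cost $m$ in the remaining MDP, and delete the states with $m(s)>\theta(s)$.

There are at most $|S|+1$ rounds. At termination, properties 1 and 3 hold by construction.

Property 2 follows by induction over the deletions. If a feasible policy uses only the remaining states and actions, its onward cost at a reachable history ending in $s$ is at least the current $m(s)$. It therefore never visits a state with $m(s)>\theta(s)$, and it never uses an action that can lead to a deleted state. ∎

### A.2 Proofs in Section 3

We use the hardness of Label Cover, which follows from the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998). An instance is a bipartite multigraph without isolated vertices, with a map $\varphi_e:\Sigma\to\Sigma'$ for each edge $e=(u,v)$. A labeling $\ell$ assigns labels in $\Sigma$ to left vertices and labels in $\Sigma'$ to right vertices. It satisfies $e$ if $\varphi_e(\ell(u))=\ell(v)$.

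*For every $\sigma>0$, there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time reduction from 3SAT with the following property. A satisfiable formula yields an instance in which some labeling satisfies every edge. An unsatisfiable formula yields one in which every labeling satisfies at most a $\sigma$ fraction of the edges.*

**Proof of Lemma 3.** Take $\sigma=\xi^3/(54|\mathcal W|)$ and $n=\lceil9/\xi^2\rceil$. A random vertex on either side means the corresponding endpoint of a uniformly random edge.

A question is a tuple $q=(u_1,\dots,u_n)$ of independent random left vertices. A key is a tuple $k\in\Sigma^n$. A signal is a pair $(v,\mathbf w)$, where $v$ is a right vertex and $\mathbf w\in\mathcal W^{\Sigma'}$. Under $\nu$, the vertex $v$ is random and $\mathbf w$ is independent and uniform.

To sample from $\mathrm{Ch}(q,k,w)$, choose a uniform $j\in\{1,\dots,n\}$ and a uniform edge $e=(u_j,v)$ at $u_j$. Then choose $\mathbf w$ uniformly subject to $\mathbf w_{\varphi_e(k_j)}=w$. Since $n$ and the alphabets are fixed, all these distributions can be written down in polynomial time.

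**Satisfiable Formulas.** Given a labeling $\ell$ that satisfies every edge, take $\mathrm{key}(q)=(\ell(u_j))_j$ and $\mathrm{dec}(v,\mathbf w)=\mathbf w_{\ell(v)}$.

**Unsatisfiable Formulas.** Fix $f$. With $\mathbf w$ uniform, put
$$\bar f(v)=\mathbb E f(v,\mathbf w),\qquad a_v(i,w)=\mathbb E[f(v,\mathbf w)\mid\mathbf w_i=w]-\bar f(v).$$
The functions $\mathbf w\mapsto a_v(i,\mathbf w_i)$, for $i\in\Sigma'$, are projections of $f(v,\cdot)$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_{i,w}a_v(i,w)^2\le|\mathcal W|$. Thus the set
$$I_v=\{i:\max_w|a_v(i,w)|>\xi/3\}$$
has at most $9|\mathcal W|/\xi^2$ elements.

Let $b(u)=\max_{l\in\Sigma}\Pr[\varphi_e(l)\in I_v]$, where $e=(u,v)$ is a uniform edge at $u$. Label each $u$ by a maximizer. Label each $v$ by a uniform element of $I_v$, or arbitrarily if $I_v$ is empty. In expectation, this satisfies at least a fraction $\mathbb E_ub(u)\cdot\xi^2/(9|\mathcal W|)$ of the edges. Hence $\mathbb E_ub(u)\le\xi/6$.

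Let $g(u)$ be the mean of $\bar f(v)$ over the edges at $u$, so that $\mathbb E_ug(u)=\mathbb E_\nu f$. Since $|a_v(i,w)|\le2$, for all $k$ and $w$ we have
$$\big|\mathbb E_{\mathrm{Ch}(q,k,w)}f-\mathbb E_\nu f\big|\le\Big|\frac1n\sum_jg(u_j)-\mathbb E_ug(u)\Big|+\frac\xi3+\frac2n\sum_jb(u_j).$$
The right side does not depend on $k$ or $w$. Since $g(u)$ has variance at most $1$, its expectation is at most $n^{-1/2}+\xi/3+\xi/3\le\xi$. ∎

For the next two proofs, let $\mathrm{OPT}_T$ be the best reward of a feasible policy that plays safe actions from time $T\ge1$ on. By Lemma 1, switching a feasible policy to safe actions at time $T$ preserves feasibility. Therefore
$$\mathrm{OPT}-2H\gamma^T\le\mathrm{OPT}_T\le\mathrm{OPT}.\tag{5}$$

Moreover, $\mathrm{OPT}_T$ is the value of a linear program of size $(|S||A|)^{O(T)}$. Its variables are the probabilities of the admissible history–action pairs before time $T$, subject to the usual flow equations. The reward is linear in these variables. So is each subprocess constraint, once it is multiplied by the probability of its history.

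**Proof of Lemma 4.** Choose $T$ with $2H\gamma^T\le\eta$. Let $\mathcal W$ consist of all sequences of fewer than $T$ state–action pairs, together with a symbol $\bot$. Put $\zeta=\eta/(9H^2)$ and $\xi=\zeta^2/(3|S|)$.

**Proof of Completeness.** Let $\pi$ attain $\mathrm{OPT}_T(M)$. At $(s,\omega,q)$, our stationary policy uses $\mathrm{key}(q)$. It sets $w$ to the empty sequence if $p_0(s)>0$, and to $\mathrm{dec}(\omega)$ otherwise.

If $w=\bot$, it plays the safe action and sends $\bot$. Otherwise it draws $a\sim\pi(w,s)$ and sends $(w,s,a)$, or sends $\bot$ if that sequence has $T$ pairs. Choices left undefined by this rule occur only at unreachable states and are arbitrary.

Initial states are never re-entered, and decoding never fails. So, conditional on any reachable history of $\widehat M$, the future $M$-components have the same law as under $\pi$ after the projected history. The stationary policy is therefore feasible, and its reward is at least $\mathrm{OPT}(M)-\eta$ by Eq. (5).

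**Proof of Soundness.** Let $\hat\pi$ be a $\delta$-feasible stationary policy of $\widehat M$. Let $\widehat V=(\widehat V_r,\widehat V_c)$ be its value function, defined at all states. Put
$$\bar V(s)=\mathbb E_{\nu\times\lambda}\widehat V(s,\omega,q).$$
Let $g_s(\omega)$ indicate that $(s,\omega,q)$ is reachable under $\hat\pi$. This does not depend on $q$, which is always drawn afresh with full support.

Apply Eq. (1) to the $3|S|$ functions
$$\omega\mapsto\mathbb E_q\widehat V_r(s,\omega,q)/H,\qquad \omega\mapsto\mathbb E_q\widehat V_c(s,\omega,q)/H,\qquad g_s.$$
Call a question *good* if the maximum in Eq. (1) is at most $\zeta$ for all of them. By Markov's inequality and a union bound, a question is good with probability at least $1-\zeta$.

Call $s$ *live* if $\mathbb E_\nu g_s\ge1-\zeta$. All initial states are live. For a live $s$, the event
$$\mathcal E_s=\{(\omega,q):g_s(\omega)=1\text{ and }q\text{ is good}\}$$
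has probability at least $1-2\zeta$ under $\nu\times\lambda$. Conditioning on it changes the mean of a $[-H,H]$-valued function by at most $4\zeta H$.

Define a stationary policy $\pi$ of $M$ as follows. At a live $s$, sample $(\omega,q)$ conditional on $\mathcal E_s$, sample an action from $\hat\pi(s,\omega,q)$, and play its first component. At other states, act arbitrarily.

This policy visits only live states. Indeed, suppose that $s$ is live and $\pi(a\mid s)p(s'\mid s,a)>0$. Then $\hat\pi$ uses some $(a,k,w)$ at a reachable state $(s,\omega,q)$ with $q$ good. Hence $g_{s'}=1$ on the support of $\mathrm{Ch}(q,k,w)$, and goodness gives $\mathbb E_\nu g_{s'}\ge1-\zeta$.

At a state with a good question, the expected continuation value given $s'$ is within $\zeta H$ of $\bar V(s')$, whatever key and message are chosen. Averaging the Bellman equation of $\hat\pi$ over $\mathcal E_s$ therefore gives, for every live $s$,
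$$\Big\|\bar V(s)-\sum_a\pi(a\mid s)\Big((r,c)(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\bar V(s')\Big)\Big\|_\infty\le5\zeta H.$$
By contraction, the values of $\pi$ are within $5\zeta H^2$ of $\bar V$ on live states.

Every state indexed by $\mathcal E_s$ is reachable, so $\bar V_c(s)\le\theta(s)+\delta+4\zeta H$. Since $9\zeta H^2=\eta$, the policy $\pi$ is $(\delta+\eta)$-feasible. Finally, $J(\hat\pi)=\sum_sp_0(s)\bar V_r(s)\le J(\pi)+\eta$. ∎

**Proof of Theorem 2.** We first note that, for a fixed $M$,
$$\lim_{\eta\downarrow0}\mathrm{STAT}_{\delta+\eta}(M)=\mathrm{STAT}_\delta(M).$$
Indeed, stationary policies form a compact set, and their values are continuous on it. If $\pi_n\to\pi$, every state reachable under $\pi$ is reachable under $\pi_n$ for all large $n$. Thus a limit of $(\delta+o(1))$-feasible stationary policies is $\delta$-feasible. The same argument shows that $\mathrm{STAT}_\delta$ is attained.

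**Part 1.** Fix $M\in\mathcal C$ with $\mathrm{OPT}(M)-\mathrm{STAT}_\delta(M)>\epsilon$. Choose $\eta$ so small that
$$\mathrm{OPT}(M)-\eta>\mathrm{STAT}_{\delta+\eta}(M)+\eta+\epsilon.$$
By Lemma 4, a solution to $\mathrm{Estimate}(\epsilon,\delta)$ on $\widehat M$ is at least the left side if the formula is satisfiable. Otherwise it is at most the right side. Comparing it with a fixed rational between the two sides decides 3SAT.

**Part 2.** Choose a constant $T$ with $2H\gamma^T\le\epsilon-\mathrm{Gap}_{\mathcal C}(\gamma,\delta)$, and output $v=\mathrm{OPT}_T+2H\gamma^T$. This takes polynomial time. By Eq. (5),
$$\mathrm{STAT}_0\le\mathrm{OPT}\le v\le\mathrm{STAT}_\delta+\epsilon.$$

**Part 3.** Choose constants $T$ and $\eta>0$ with $\delta'+\eta\le\delta$ and $\mathrm{Gap}_{\mathcal C}(\gamma,\delta')+2H\gamma^T+\eta\le\epsilon$. Define $v$ as above.

Take a policy attaining $\mathrm{STAT}_{\delta'}$, and let $n=\lceil2|A|H^2/\eta\rceil$. Round its probabilities to multiples of $1/n$ without enlarging their supports, changing each distribution by at most $2|A|/n$ in $\ell_1$. No new state becomes reachable, and all values change by at most $2|A|H^2/n\le\eta$.

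There is thus always a stationary policy of polynomial bit length that is $\delta$-feasible and has reward at least $v-\epsilon$. Both properties can be checked in polynomial time, and any such policy solves $\mathrm{Search}(\epsilon,\delta)$. The problem therefore reduces to a total NP search problem. Such a problem is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$ (Megiddo and Papadimitriou, 1991). ∎

### A.3 Proofs in Section 4

**Proof of Lemma 7.** Take a feasible policy, and let $b_t\in[0,1]$ be its onward excess cost at the time-$t$ history $h_t$. Define
$$\mu(s,a)=\sum_t\gamma^t\Pr[s_t=s,a_t=a],\qquad z(s,s')=\sum_t\gamma^{t+1}\mathbb E\big[b_{t+1}\mathbf 1\{s_t=s,s_{t+1}=s'\}\big].$$
Eqs. (2) and (4) hold, and the objective equals the policy's reward. Since $b_t=\mathbb E[\tilde c(s_t,a_t)+\gamma b_{t+1}\mid h_t]$, we have
$$C(s)+\sum_{s'}z(s,s')=\sum_t\gamma^t\mathbb E[b_t\mathbf 1\{s_t=s\}]\le p_0(s)+\sum_{s'}z(s',s).$$
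This is Eq. (3). ∎

**Proof of Lemma 8.** By Eq. (2), $\mu$ solves the occupancy equations of $\bar\pi$, which have a unique solution. So $\mu$ is the occupancy measure of $\bar\pi$, and $J(\bar\pi)\ge\mathrm{OPT}$ by Lemma 7. The policies $\pi$ and $\bar\pi$ agree before time $T_K$, and onward rewards lie in $[-H,H]$. This gives the reward bound.

For feasibility, let $B=\min\{V,K\}$, and apply to $B$ the Bellman operator of $\pi$ for the cost $\tilde c$. Where $V(s)\le K$, the result is at most $V(s)=B(s)$, since $B\le V$. Elsewhere the action is safe, so the result is at most $\gamma K\le B(s)$.

Iterating shows that the onward excess cost of $\pi$ is at most $B\le K$. Hence $V_c^\pi(s)\le m(s)+DK\le\theta(s)+\delta$. ∎

The tail bound uses the following inequality, a form of the calculation behind Hoeffding's (1963) lemma.

**Claim.** *For $\alpha,j>0$, there is $\beta\in[j,\,j+1/\alpha]$ such that, for all real $y$,*
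$$y+j(e^{\alpha y}-1)_+\le\beta(e^{\alpha y}-1)+\frac{j^2\alpha}8.$$

*Proof.* Put $t=j\alpha$, $B_1=t/(1-e^{-t})$, and $B_2=B_1-t=t/(e^t-1)\in(0,1]$. Take $\beta=B_1/\alpha$. After multiplying by $\alpha$, it suffices to show that $v-B(e^v-1)\le t^2/8$ for all real $v$ and $B\in\{B_1,B_2\}$.

The maximum over $v$ is $B-1-\ln B$. The two maxima are equal, because $B_1-B_2=t=\ln(B_1/B_2)$. With $s=t/2$, their average is
$$s\coth s-1+\ln\frac{\sinh s}s\le\frac{s^2}3+\frac{s^2}6=\frac{t^2}8.\qquad∎$$

**Proof of Lemma 9.** Let $\bar c(s)$ be the expected one-step excess cost of $\bar\pi$. Eqs. (2)–(4) give $C(s)\le\mu(s)$. So $\bar c\le1$ and $V\le H$, and $P(K)=0$ for $K\ge H$.

Summing Eq. (3) over $s$ gives $\sum_sC(s)\le1$. Since excess costs are nonnegative,
$$L\,P(L)\le\sum_sp_0(s)V(s)=\sum_sC(s)\le1\qquad\text{for all }L>0.\tag{6}$$
This proves the lemma for $\kappa\le2$. From now on, assume $2\sqrt H\le K\le H$.

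**Exponential Moments.** Put $u=H/K$, $W=(V-u-2)_+$, and $U=\{s:W(s)>0\}$. For $\alpha\ge0$, define
$$Z(\alpha)=\frac1H\sum_{s\in U}\mu(s)e^{\alpha W(s)},\qquad G(\alpha)=\sum_{s\in U}C(s)e^{\alpha W(s)},\qquad I(\alpha)=\sum_sp_0(s)\big(e^{\alpha W(s)}-1\big).$$
By Eq. (6), $Z_0:=Z(0)\le P(u+2)\le1/u$. For a function $F$ of the increment $y=W(s')-W(s)$, write
$$\langle F\rangle=\sum_{s,s'}x(s,s')\,e^{\alpha W(s)}F(y).$$

We establish four relations, using $\sum_{s'}x(s,s')=\gamma\mu(s)$:
$$Z'+(u+2)Z\le G+\langle y\rangle,\tag{7}$$
$$G\le1+I+\langle(e^{\alpha y}-1)_+\rangle,\tag{8}$$
$$\langle e^{\alpha y}-1\rangle=Z-Z_0-I,\tag{9}$$
$$\langle\mathbf 1\{y\ne0\}\rangle\le H(Z+Z_0).\tag{10}$$

For Eq. (7), the Bellman equation reads
$$\frac{\mu(s)V(s)}H=C(s)+\sum_{s'}x(s,s')\big(V(s')-V(s)\big).$$
If $s\in U$, then $V(s)=W(s)+u+2$ and $V(s')-V(s)\le y$. Multiply by $e^{\alpha W(s)}$ and sum over $U$. The terms of $\langle y\rangle$ with $s\notin U$ are nonnegative, so they may be added.

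For Eq. (8), multiply Eq. (3) by $e^{\alpha W(s)}-1\ge0$ and sum. This gives
$$G-\sum_{s\in U}C(s)\le I+\sum_{s,s'}z(s,s')\big(e^{\alpha W(s')}-e^{\alpha W(s)}\big).$$
Now apply Eq. (4) and $\sum_sC(s)\le1$.

Multiplying Eq. (2) by the same function and summing gives Eq. (9).

For Eq. (10), the terms with $s\in U$ contribute at most $HZ$. The remaining terms have $W(s)=0$ and $s'\in U$. By Eq. (2), they contribute at most $\sum_{s'\in U}\mu(s')=HZ_0$.

**A Differential Inequality.** Let $\alpha>0$ and $j\in\{1,2\}$. Add $j$ times Eq. (8) to Eq. (7), and apply the Claim to the terms with $y\ne0$. By Eqs. (9) and (10),
$$(j-1)G+Z'+(u+2)Z\le j+(j-\beta)I+\beta(Z-Z_0)+\frac{j^2H\alpha}8(Z+Z_0).$$
We have $I\ge0$, $Z\ge Z_0$, and $j\le\beta\le2+1/\alpha$. Therefore
$$(j-1)G+Z'+uZ\le j+\frac{Z-Z_0}\alpha+\frac{j^2H\alpha}8(Z+Z_0).\tag{11}$$
Convexity of $Z$ also gives $Z'\ge(Z-Z_0)/\alpha$.

First take $j=1$ and $\alpha_1=4/K$. Then Eq. (11) and convexity give $uZ\le1+u(Z+Z_0)/2$, so $Z(\alpha_1)\le3/u$.

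Next let $Y=Z+1/u\ge Z+Z_0$. With $j=1$, Eq. (11) gives
$$\frac{Y'}Y\le u+\frac1\alpha+\frac{H\alpha}8.$$
Integrating from $\alpha_1$ to $\alpha_2=8K/H=2\kappa^2\alpha_1$ yields
$$Y(\alpha_2)\le\frac{8\kappa^2}u\,e^{8+4\kappa^2}.$$

Finally take $j=2$ in Eq. (11) and use convexity again. Since $K/u=\kappa^2$,
$$G(\alpha_2)\le2+4K\,Y(\alpha_2)=O\big(\kappa^4e^{4\kappa^2}\big).\tag{12}$$

**From Moments to the Hitting Time.** Let
$$\phi(v)=\frac{e^{\alpha_2(v-u-2)_+}-1}{\alpha_2},$$
and let $\psi$ be its left derivative. The function $\phi$ is convex and $\phi(0)=0$. With $s'$ the successor of $s$ under $\bar\pi$, it follows that
$$\phi(V(s))-\psi(V(s))\bar c(s)\le\phi\big(V(s)-\bar c(s)\big)=\phi\big(\gamma\,\mathbb E V(s')\big)\le\gamma\,\mathbb E\,\phi(V(s')).$$

Iterating shows that the expected discounted sum of $\psi(V(s_t))\bar c(s_t)$, started at $s$, is at least $\phi(V(s))$. Started from $p_0$, this sum equals $G(\alpha_2)$. Its terms are nonnegative, so the Markov property at $T_K$ gives
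$$G(\alpha_2)\ge P(K)\,\phi(K).$$

We have $\alpha_2(K-u-2)\ge8\kappa^2-24\ge8$ and $\alpha_2=8\kappa^2/K$. Thus $\phi(K)\ge Ke^{8\kappa^2-24}/(16\kappa^2)$. Combining this with Eq. (12) proves the lemma. ∎

### A.4 Proofs in Section 5

**Proof of Lemma 10.** The assumptions imply $K\ge200$ and $2K\le N\le5K\le H/40$. Hence, for $i<N$, we have $c_i\le1$ and $\tau c_i\le N/(5K)\le1$. All rewards and costs are therefore in range.

For any policy, let $f_i$ and $d_i$ be the discounted occupancies of *up* and *down* at rung $i$. Its reward is
$$J=Rf_N-\tau\sum_{i<N}c_if_i.\tag{13}$$

**A History-Dependent Policy.** The policy starts in a climbing phase. In this phase it plays *up* at rung $i<N$ with probability $1/(1+c_i)$, and at rung $N$ with probability $1$. After its first *down*, or its first action at $N$, it always plays *down*.

Its onward cost is zero after the climbing phase. During that phase, its onward costs satisfy $b_N=1$ and $b_i=(c_i+\gamma b_{i+1})/(1+c_i)\le1$. The policy is therefore feasible. It has $f_N=P^*$, so $J\ge RP^*-\tau=\tau$.

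Since $\gamma\ge e^{-1/(H-1)}$,
$$-\ln P^*\le\frac{N(N-1)}H+\frac{N-1}{H-1}\le\frac{N^2}H.\tag{14}$$
Moreover, $N-2K\le3H/K+120K^2/H$ and $N+2K\le7K$. Hence
$$\frac{N^2}H\le\frac{4K^2}H+21+\frac{840K^3}{H^2}.$$
As $\tau=(H-1)P^*/(10K)$, the first assertion follows.

**Flow Across a Rung.** Now fix a $(K-1)$-feasible stationary policy, with onward costs $V_i$. If $f_N=0$, then $J\le0$ by Eq. (13). Otherwise every rung is reachable, so $0\le V_i\le K$ for all $i$.

Fix $1\le i<N$. Summing the occupancy equations over the rungs above $i$ gives
$$\gamma f_i=\gamma d_{i+1}+\gamma\rho f_N+\frac1H\sum_{j>i}(f_j+d_j).$$
In particular, $d_{i+1}\le f_i$ for every such $i$. Applying this at the higher rungs and using $\gamma+1/H=1$, we obtain
$$\gamma f_i\le d_{i+1}+\Big(\rho+\frac1H\Big)f_N+\frac2H\sum_{i<j<N}f_j.\tag{15}$$

Next, expand $\sum_{j>i}(f_j+d_j)V_j$ once by the occupancy equations and once by the Bellman equations. Transitions between rungs above $i$ cancel, leaving
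$$\gamma f_iV_{i+1}=\gamma d_{i+1}V_i+\sum_{j>i}c_jf_j.$$
Substitute Eq. (15) and use $V_{i+1}(\rho+1/H)\le1/2$. This gives
$$d_{i+1}(V_{i+1}-\gamma V_i)\ge\frac{f_N}2+\frac2H\sum_{i<j<N}f_j\,(j-V_{i+1}).\tag{16}$$

**Growth of the Climbing Cost.** Define
$$W_i=\gamma^{-i}V_i,\qquad g_i=i-W_i,\qquad h_i=W_{i+1}-W_i,\qquad E_i=\frac{f_N}2+\frac2H\sum_{i<j<N}f_jg_j.$$
With $\nu=N/H\le1/40$, Bernoulli's inequality gives $\gamma^{-N}\le1/(1-\nu)\le1+2\nu$. So $g_N\ge N-K(1+2\nu)>1$, whereas $g_1\le1$. Let $i_0$ be the largest index with $g_{i_0}\le1$.

We show by downward induction that
$$h_i>0\quad\text{and}\quad f_ih_i\ge E_i>0\qquad\text{for }i_0\le i<N.\tag{17}$$
Positivity of $E_i$ holds because $g_j>1$ for $j>i_0$. The induction hypothesis gives $V_{i+1}\le W_{i+1}\le W_j$ for all $j>i$. Thus the right side of Eq. (16) is at least $E_i$. Its left side is $d_{i+1}\gamma^{i+1}h_i$, and $d_{i+1}\le f_i$. This proves Eq. (17).

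In the same range, $g_{i+1}-g_i=1-h_i<1$, so $0<g_{i+1}-1<g_i\le N$. By Eq. (17) and the inequality $1/h\ge4(1-h)_+$ for $h>0$,
$$\frac{E_{i-1}}{E_i}=1+\frac{2f_ig_i}{HE_i}\ge1+\frac{2g_i}{Hh_i}\ge1+\frac{8g_i(1-h_i)_+}H.$$
Let $\Psi(g)=4(g-1)_+^2$. Using $\ln(1+t)\ge t/(1+t)$ and $g_{i+1}-1<g_i$, we get
$$\ln\frac{E_{i-1}}{E_i}\ge\frac{8g_i(g_{i+1}-g_i)_+}{H+8N}\ge\frac{\Psi(g_{i+1})-\Psi(g_i)}{H+8N}.$$

Sum over $i_0\le i<N$. Since $\Psi(g_{i_0})=0$, $E_{N-1}=f_N/2$, and $g_j\le j$, we obtain
$$\sum_{j<N}c_jf_j\ge E_{i_0-1}-\frac{f_N}2\ge\frac{f_N}2\big(e^\Lambda-1\big),\qquad\text{where }\Lambda=\frac{4(g_N-1)^2}{H+8N}.\tag{18}$$

**Comparing the Exponents.** The bounds on $K$ and $N$ give
$$4K\nu\le\frac{20K^2}H,\qquad4N\nu\le\frac{100K^2}H,\qquad(1+4\nu)\frac HN\le\frac HK,\qquad2\le\frac HK.$$
By the definition of $N$, it follows that
$$2(g_N-1)\ge2N-2K-4K\nu-2\ge N+\frac{100K^2}H+\frac HK\ge(1+4\nu)\Big(N+\frac HN\Big).$$
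Squaring gives $4(g_N-1)^2\ge(1+8\nu)(N^2+2H)$, so $\Lambda\ge N^2/H+2$.

By Eq. (14), $P^*(e^\Lambda-1)\ge e^2-1>4$. Eqs. (13) and (18) now give
$$J\le Rf_N\Big(1-\frac{P^*(e^\Lambda-1)}4\Big)<0.\qquad∎$$

**Proof of Theorem 11.** Set $K=\max\{200,\lceil\delta\rceil+1\}$ and $H'=\min\{H,K^2\}$. Then $\sqrt{H'}\le K\le H'/200$ and $K-1\ge\delta$. Take the ladder with parameter $K$ and discount factor $\gamma'=1-1/H'\le\gamma$.

We convert it to discount factor $\gamma$. After each pair $(s,a)$, perform the original transition with probability $\gamma'/\gamma$. Otherwise move to a new absorbing state with zero cost, threshold $1$, and reward $r(s,a)$ per step. For every policy, onward costs at the original states are unchanged, and rewards are multiplied by $1+(\gamma-\gamma')H=H/H'$.

Prepend an initial state as in Section 2, which multiplies rewards by $\gamma\ge1/2$. The resulting instance belongs to $\mathcal U$. Lemma 10 gives
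$$\mathrm{Gap}_{\mathcal U}(\gamma,\delta)\ge\frac H{22K}\exp\Big(-\frac{4K^2}{H'}-21-\frac{840K^3}{H'^2}\Big).$$

We have $K\le200\delta$ and $K\le\delta+200$. If $H'=K^2$, the exponent is bounded below by an absolute constant. If $H'=H$, then $K^2/H=\delta^2/H+O(1)$ and $K^3/H^2=O(\delta^3/H^2)$. The stated bound follows in both cases. ∎

**Proof of Corollary 12.** For $\delta\ge(1+\eta)\delta^*$, Theorem 6 with $D=1$ bounds the loss by
$$H^{\frac12-\frac12(1+\eta)^2+o(1)},$$
which tends to $0$. This proves part 1.

The gap is nonincreasing in $\delta$. For $\delta\le(1-\eta)\delta^*$, Theorem 11 therefore gives
$$\mathrm{Gap}_{\mathcal U}(\gamma,\delta)\ge H^{\frac12-\frac12(1-\eta)^2-o(1)},$$
which tends to infinity. It eventually exceeds $\epsilon$, and part 2 follows from Theorem 2. ∎
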